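# MPC-based motion planning among separated rigid obstacles of arbitrary shape moving in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with an artificial reference on a collision-free path can steer a non-holonomic robot to its target in a static environment. We study the case in which the path is obstructed by unpredictably moving obstacles. These are connected rigid bodies in the plane, of any shape and number, with diameter at most $D$ and gaps of at least $8\delta$, where $\delta\le D$ is the room the robot needs to maneuver. They neither cover nor enclose the target or the robot's initial position, and they are observed within a range of order $D$. We construct a deterministic MPC scheme, with a horizon independent of $D$, that avoids collisions and reaches the target in finite time whenever the obstacle speed is at most $c\,v\delta/D$. Here $v$ is a speed the robot can sustain in every direction and $c$ is a small absolute constant. If $v$ is comparable to the robot's top speed, this limit and the travel time are worst-case optimal up to constant factors for large $D/\delta$ and distant targets, even among controllers that know the future. In contrast, recomputing a shortest path at every step can fail at obstacle speeds of order $v\delta^2/D^2$.

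## I. Introduction

Model predictive control (MPC) is widely used as a local planner for mobile robots because it handles dynamics, actuator limits and collision avoidance together. Proving that the robot also arrives is harder. Tracking MPC with an artificial steady state [2] converges under a convexity assumption, which obstacles usually violate. For static obstacles, convexity can be replaced by a shortest-path offset cost [3], [4]. Lorenzen, Alamo, Mammarella and Dabbene [1] instead tie the artificial steady state to a collision-free reference path. They leave open how to keep their guarantee when the path meets unmapped or moving obstacles, and they suggest studying the relation between obstacle size, horizon and local minima.

For moving obstacles, robust MPC provides collision avoidance [5]. The scheme in [6] handles dynamic non-convex scenes, but its convergence proof assumes that the scene eventually becomes static. The closest earlier result is due to Matveev, Hoy and Savkin [7]. They prove progress in a prescribed direction among moving and deforming *convex* obstacles, under conditions linking size, spacing and speed, using only a panoramic range sensor. An example with staggered segments shows that such conditions are needed. They explicitly leave non-convex obstacles aside, since these form moving mazes.

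The difficulty can be quantified. Obstacles of diameter $D$ with gaps of order $\delta$ can interlock into a corridor of length of order $D^2/\delta$. For such a scene to stay essentially frozen while a robot of speed $v$ crosses it, the obstacle speed must be of order $v\delta^2/D^2$. At higher speeds, the remaining route can grow faster than the robot travels.

We show that rigid obstacles may nevertheless move at speeds of order $v\delta/D$, whatever their shape, provided that they stay separated, leave start and target exposed, and are observed within a range of order $D$. Translating rectangles already block every controller at this order if $v$ is comparable to the top speed. Thus non-convexity costs only a constant factor in the worst case. For the question raised in [1], this means that obstacle size limits the admissible obstacle *speed*. No horizon overcomes this limit, and sufficiently far below it a horizon that depends only on the robot suffices. The main new idea is to update the reference path by recursive bisection, balancing the length of obstacle boundary near the two halves.

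Section II states the problem. Section III gives the controller and the two theorems. Section IV treats a differential drive robot and the failure of shortest-path replanning, and Section V concludes. The theorems are proved in the appendix.

## II. Problem Setup

The robot is described by
$$x_{k+1}=f(x_k,u_k),\qquad (x_k,u_k)\in\mathbb Z, \tag{1}$$
where $\mathbb Z$ is the set of admissible states and inputs. Its position is $g(x)\in\mathbb R^2$, and its footprint $\mathbb B(x)\subset\mathbb R^2$ contains $g(x)$. There are finitely or countably many obstacles $\mathbb O_i(k)\subset\mathbb R^2$, each non-empty, compact and connected. As in [1], collisions are tested at the sampling instants:
$$\mathbb B(x_k)\cap\mathbb O_i(k)=\emptyset\quad\text{for all } i,k. \tag{2}$$

A global planner supplies a path $p:[0,L]\to\mathbb R^2$ from the start to the target, parametrized by arc length. It accounts only for the *mapped* obstacles. All others are *unmapped* and may lie across $p$. Speeds are measured in distance per sampling step.

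**Assumption 1.** There are known constants $D\ge\delta>0$ and $\nu\ge0$ such that:

1. $\mathbb O_i(k+1)=\Phi_{i,k}(\mathbb O_i(k))$ for a rigid motion $\Phi_{i,k}$ that displaces every point within distance $4\delta$ of $\mathbb O_i(k)$ by at most $\nu$.
2. Distinct obstacles are always at least $8\delta$ apart.
3. Mapped obstacles are static, with $\Phi_{i,k}=\mathrm{id}$, and are at least $4\delta$ away from $p$. Unmapped obstacles have diameter at most $D$.
4. The point $p(0)$ is exposed at time $0$, and $p(L)$ is exposed at all times. A point is *exposed* if, for each unmapped obstacle separately, it can be joined to infinity by a path that keeps distance at least $4\delta$ from that obstacle.

The controller observes the present shapes and the past motions of nearby obstacles, including occluded ones. It knows nothing about their future beyond Assumption 1. In particular, the obstacles may react to the robot.

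The following controllability assumption does not involve the linearization of (1).

**Assumption 2.** For each $y\in\mathbb R^2$ a steady state $(x_y,u_y)\in\mathbb Z$ with $g(x_y)=y$ is given. The initial state is $x_0=x_{p(0)}$ and the target is $x_T=x_{p(L)}$. There are $M\in\mathbb N$ and $\varepsilon\in(0,\delta/2]$ such that, whenever $\|y-y'\|\le\varepsilon$, some $M$-step trajectory of (1) leads from $x_y$ to $x_{y'}$ with all footprints in the closed disc of radius $\delta/2$ about $y'$.

We call $v=\varepsilon/M$ the *sustained speed* of the robot.

## III. Main Results

The controller has two parts. A short-horizon MPC steers the robot to an artificial steady state located at a *guide point*. The guide point advances along a path that is carried with the obstacles, like an elastic band [8], and is reorganized on a hierarchy of scales.

### A. MPC Algorithm

Time is divided into periods of $M$ steps. At the start of period $t$, that is, at time $k=tM$, the procedure of Section III-B supplies a guide point $z_t$. It starts with $z_0=p(0)$ and ends with $z_{t^*}=p(L)$.

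At time $k$, let $z_t$ be the latest guide point and put
$$N_k=\max\{1,\,(t+2)M-k\}\le 2M.$$
This is a cyclic horizon, cf. [10]. For any stage cost $\ell$, consider
$$
\begin{aligned}
\min\ \ &\sum_{l=0}^{N_k-1}\ell(x_{l|k}-x_{z_t},\,u_{l|k}-u_{z_t})\\
\text{s.t. }\ &x_{0|k}=x_k,\qquad x_{N_k|k}=x_{z_t},\\
&x_{l+1|k}=f(x_{l|k},u_{l|k}),\quad (x_{l|k},u_{l|k})\in\mathbb Z,\quad 0\le l<N_k,\\
&\operatorname{dist}(\mathbb B(x_{l|k}),\mathbb O_i(k))\ge l\nu+\delta/4,\quad 0\le l\le N_k,\ \text{all } i.
\end{aligned}\tag{3}
$$
The controller applies $u_k=u_{0|k}$ from *any feasible* solution. The proof supplies one at every step, so global optimization is not required.

### B. Update of the Reference Path

In this subsection, lengths are scaled so that $\delta=1$.

**Hulls.** Attach a unit square grid rigidly to each obstacle. The *hull* $H_i$ is the union of the closed grid squares that meet the closed $1$-neighborhood of $\mathbb O_i$. It is compact and connected, and lies within distance $1+\sqrt2$ of $\mathbb O_i$. Distinct hulls are therefore disjoint.

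Let $F_t$ be the complement of the interiors of all hulls at time $tM$. Its points are more than $1$ away from all obstacles. Let $\mu_t$ be arc length measure on $\partial F_t=\bigcup_i\partial H_i$.

**Transport.** With $\chi(r)=\min\{1,\max\{0,4-r\}\}$, define
$$\varphi_k(y)=y+\sum_i\chi\big(\operatorname{dist}(y,\mathbb O_i(k))\big)\,\big(\Phi_{i,k}(y)-y\big), \tag{4}$$
and let $h_t=\varphi_{tM+M-1}\circ\dots\circ\varphi_{tM}$. This map is known at the end of period $t$, and it sends $F_t$ onto $F_{t+1}$ (Lemma 1). At the end of every period, the guide point and all stored paths are replaced by their images under $h_t$. A transported path keeps its name.

**Weight of a path.** For $a,b\in F_t$, let $d_t(a,b)$ be the infimum of the Euclidean diameters of paths from $a$ to $b$ in $F_t$. This is the classical inner diameter distance. It satisfies the triangle inequality and $d_t(a,b)\ge\|a-b\|$. For a path $\gamma$ in $F_t$, set
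$$U_t(\gamma,r)=\{y\in F_t: d_t(y,\gamma)<r\},\qquad W_t(\gamma,r)=\mu_t(U_t(\gamma,r)).$$
The *weight* $W_t$ is the length of wall that is accessible from $\gamma$ at scale $r$. It excludes nearby walls that can be reached only by a wide detour.

**Operations.** We use three operations. The first two are carried out in the current scene and take no travel time.

- $\mathrm{Split}(\gamma,r,q)$ replaces $\gamma$ by at most $q$ consecutive paths, each with about a $q$-th of its weight or less. Each consists of a subpath of $\gamma$ followed by a short *bridge* (Lemma 2).
- $\mathrm{Straighten}(\gamma,r)$ replaces $\gamma$ by a path of controlled length in $U_t(\gamma,r)$ with the same endpoints (Lemma 3).
- $\mathrm{Follow}(\gamma)$ advances the guide point along $\gamma$ by arc length $\varepsilon/2$ per period, or less in the last period, until it reaches the end.

Let $n=2^J$ be the smallest power of two with $n^2\ge D+5$. Then $n\ge4$ and $n^2\le24D$. Put $r_j=2^{-j}n^2$, so that $r_J=n$.

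**Procedure $\mathrm{Go}(j,\gamma)$.** If $j<J$, compute $\mathrm{Split}(\gamma,r_j,2)$ and run $\mathrm{Go}(j+1,\cdot)$ on the resulting paths in order. If $j=J$:

1. Compute $\gamma'=\mathrm{Straighten}(\gamma,n/2)$.
2. Compute $\mathrm{Split}(\gamma',n/2,n)$. Treat each bridge as one *piece*, and cut each retained subpath into as few pieces of length at most $n^2$ as possible.
3. For each piece in order, when its turn comes, apply $\mathrm{Straighten}(\cdot,n/4)$ and Follow the result.

**Stages.** Let $s_m=\min\{mn^2,L\}$. The *filled hull* $\hat H_i$ of an unmapped obstacle is $H_i$ together with the bounded components of its complement. For a point $y$ outside the mapped hulls, an *anchor* of $y$ is $y$ itself if no filled hull contains $y$. Otherwise it is any boundary point of the largest filled hull containing $y$.

Stage $m=1,\dots,\lceil L/n^2\rceil$ selects a path $\gamma$ in $F_t$ from the guide point to an anchor of $p(s_m)$, inside the disc of radius $2n^2$ about $p(s_{m-1})$. Lemma 5 shows that such a path exists. The stage then runs $\mathrm{Go}(0,\gamma)$.

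The reason for bisecting by weight is as follows. Up to constants, a path at depth $j$ has weight at most $2^{-j}D^2$. While it is traversed, the obstacles move by at most $2^{-j}D$. A cut with this margin adds a weight of only $4^{-j}D^2$, so the relative losses are summable over all depths. Rigidity ensures that no new wall length appears while the second half waits.

### C. Closed-Loop Properties

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that
$$\nu\le c\,\frac{\delta}{D}\,v. \tag{5}$$
Then Problem (3) is feasible at all times, the closed loop satisfies (1) and (2), and
$$x_k=x_T\quad\text{for all }k\ge C\,\frac{D}{\delta}\,\frac{L+D}{v}. \tag{6}$$
The path update uses only obstacles within distance $CD$ of the guide point.

Neither (5) nor (6) depends on the shapes, perimeters or number of the obstacles. The next theorem shows that both have the right order. It uses the staggered rows of [7, Sec. 5.1], arranged here so that they move independently of the robot and keep a fixed target exposed.

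**Theorem 2.** Suppose that $\|g(f(x,u))-g(x)\|\le\bar v$ on $\mathbb Z$, where $0<\bar v<\delta/2$. Let $D\ge40\delta$, and let $p$ be a segment of length $L\ge2D$.

1. If $\nu\ge60\,\bar v\delta/D$, there is an infinite family of translating rectangles satisfying Assumption 1 in which no trajectory satisfying (1) and (2) leads from $p(0)$ to $p(L)$.
2. There is a static family of rectangles satisfying Assumption 1 in which every such trajectory takes at least $DL/(120\,\delta\bar v)$ steps.

Theorem 2 concerns all trajectories. It therefore applies to every horizon and cost, even with exact knowledge of the future.

*Remark.* The proof gives $c=10^{-11}$ and $C=10^{12}$. These values are not optimized. Theorem 1 establishes a scaling law and should not be read as a practical tuning rule.

## IV. Illustrative Examples

### A. Differential Drive Robot

Consider the sampled unicycle of [1]. In one step it can drive forward or backward by up to $\bar v$, or turn on the spot by up to $\bar\omega$. Suppose its footprint lies within distance $\rho$ of its position, and let $q=\lceil\pi/\bar\omega\rceil$.

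Any two poses whose positions are at most $q\bar v$ apart are joined by turning, driving straight and turning again, for $q$ steps each. Hence Assumption 2 holds with
$$M=3q,\qquad\varepsilon=q\bar v,\qquad\delta\ge2(\rho+q\bar v),$$
for any choice of steady-state headings. Thus $v=\bar v/3$, and the horizon is at most $6q$. For $\rho>0$ and $D\ge40\delta$, the two theorems show that the critical obstacle speed for guaranteed arrival is $\Theta(\bar v\delta/D)$.

### B. Target Reaching vs. Replanning

A natural alternative is to recompute a shortest path in the current scene at every step and advance along it by $v$. Two obstacles suffice to trap this planner. We use a point robot and allow its planned paths to touch, but not cross, the obstacles.

Take $8\delta$ as the unit of length, $v\le1/16$ and an integer $m\ge3$. Let $a$ range over $4,12,\dots,8m-4$ and $l$ over $1,\dots,m$. Each obstacle consists of the following segments and their mirror images in the vertical axis:

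- Obstacle $A$ has the bar $[0,8m]\times\{0\}$, posts $\{a\}\times[0,2m]$ and teeth $[a,a+2.5]\times\{2l\}$.
- Obstacle $B$ has the bar $[0,8m]\times\{2m+1\}$, posts $\{a+4\}\times[1,2m+1]$ and teeth $[a+1.5,a+4]\times\{2l-1\}$.

Obstacle $A$ is static, and $B$ is shifted horizontally by $\xi$ with $|\xi|\le1/2$. Their distance is $1$ and their diameters are at most $D=17m$. The start $(0,2m)$ and the target $(0,-1)$ are exposed.

From a point $(\eta,2m)$ with $|\eta|\le1$, the robot can leave the corridor between $A$ and $B$ to the right or to the left. The corridor is simply connected, so the shortest route on each side is the taut one. The right route zigzags down through the tooth tips of each block, passes under the post of $B$, and climbs to the next post of $A$. After the last block it passes through $(8m,0)$ to the target. The segments whose length depends on $\xi$ are:

- $m(2m-1)$ segments of length $\sqrt{1+(1-\xi)^2}$;
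- $m-1$ segments of length $\sqrt{(2m-1)^2+(4-\xi)^2}$;
- one segment of length $\sqrt{1+(2.5-\xi)^2}$.

The right route therefore has length $\Lambda(\xi)-\eta$, where
$$\Lambda'(\xi)\le-m(2m-1)/\sqrt5\le-m^2/2.$$
By symmetry, the left route has length $\Lambda(-\xi)+\eta$.

Now let $\xi_k=(-1)^k\,3v/m^2$. At even times the robot is at $\eta=0$, and the right route is shorter by at least $3v$. At odd times it is at $\eta=v$, and the left route is shorter by at least $v$. The robot oscillates forever, although the obstacle speed is only
$$\nu=6v/m^2=O(v\delta^2/D^2).$$
For large $m$, condition (5) holds, and the proposed controller reaches the target.

## V. Conclusions and Future Work

For separated rigid obstacles in the plane that leave start and target exposed, a fixed-horizon MPC guarantees arrival up to obstacle speeds of order $v\delta/D$, regardless of their shape. For robots that can sustain a fixed fraction of their top speed in every direction, no controller tolerates a higher order of speed in the worst case.

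The scheme needs exact observations in a range of order $D$, its constants are conservative, and we have not bounded the computational cost of the path update. It remains open whether the same speed limit is attainable with line-of-sight sensing, and what the limit is for non-convex obstacles that deform.

## Appendix

We prove five lemmas and then the theorems. Throughout, $\delta=1$. For the lemmas and Theorem 1, assume (5) with $c=10^{-11}$, and put
$$w=M\nu,\qquad K=5\cdot10^8,\qquad T_j=2^{-j}Kn^4/\varepsilon.$$
Since $n^2\le24D$ and $192Kc\le1$,
$$w\le\frac{\varepsilon}{8Kn^2},\qquad wT_j\le\frac{r_j}{8}. \tag{7}$$
In particular, $w\le\min\{1/8,\varepsilon/2\}$.

We use one classical fact from plane topology [11]:

**(T)** If $E\subset\mathbb R^2$ is compact and connected, then the boundary of the unbounded component of $\mathbb R^2\setminus E$ is connected. We call it the *outer boundary* of $E$.

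A bounded set meets only finitely many hulls, since these consist of unit squares with disjoint interiors. Hence $F_t$ is locally a finite union of closed convex polygons. Every point of $F_t$ is then joined to all sufficiently close points of $F_t$ by segments in $F_t$. Thus $U_t(\gamma,r)$ is relatively open and $W_t$ is well defined.

**Lemma 1.**

(a) The map $h_t$ is a homeomorphism of $\mathbb R^2$. It displaces points by at most $w$, is $(1+4w)$-Lipschitz, and maps each hull isometrically onto its next position.

(b) A disc of radius $r\ge1$ has $\mu_t$-measure at most $75r^2$.

(c) For a transported path and $t'\ge t$,
$$W_{t'}(\gamma,r)\le W_t\big(\gamma,\,r+2w(t'-t)\big).$$

*Proof.* (a) At each point at most one summand in (4) is non-zero, so $\varphi_k$ displaces points by at most $\nu$. The affine map $\Phi_{i,k}-\mathrm{id}$ is bounded by $\nu$ on a disc of radius $4$, so its linear part has norm at most $\nu/4$. Each summand is therefore $(5\nu/4)$-Lipschitz. At most two summands matter for any pair of points, so $\varphi_k-\mathrm{id}$ is $3\nu$-Lipschitz.

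As $3\nu<1$, the contraction principle shows that $\varphi_k$ is a homeomorphism. It equals $\Phi_{i,k}$ on $H_i$. Composing $M$ such maps gives the claim, because $(1+3\nu)^M\le e^{3w}\le1+4w$.

(b) Each edge of $\partial F_t$ that meets the disc belongs to a hull square inside the concentric disc of radius $r+\sqrt2$. These squares have disjoint interiors and four edges each. The measure is thus at most $4\pi(r+\sqrt2)^2\le75r^2$.

(c) By (a), the transport from $t$ to $t'$ maps $F_t$ onto $F_{t'}$ and $\mu_t$ to $\mu_{t'}$. Its inverse increases diameters by at most $2w(t'-t)$. Hence the preimage of $U_{t'}(\gamma,r)$ lies in $U_t(\gamma,r+2w(t'-t))$. ∎

The next two lemmas concern a fixed time, which we omit from the notation.

**Lemma 2 (Split).** Let $\gamma:[0,1]\to F$ be a path, $r\ge1$ and $q\in\mathbb N$. There are at most $q$ consecutive paths $\gamma_1,\gamma_2,\dots$ in $F$, leading from $\gamma(0)$ to $\gamma(1)$, such that
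$$W(\gamma_i,r)\le W(\gamma,r)/q+1500r^2.$$
Each $\gamma_i$ is a subpath of $\gamma$ followed by a possibly constant bridge of diameter less than $3r$. The subpaths have non-overlapping parameter intervals.

*Proof.* Fix $\beta\ge0$. We show by induction on $q$ that $W(\gamma,r)\le q\beta$ yields such paths with weights at most $\beta+1500r^2$. If $W(\gamma,r)\le\beta$, return $\gamma$. This covers $q=1$.

Otherwise, partition $[0,1]$ into finitely many intervals whose images have diameter less than $r$. Let $\theta$ be the first partition point for which $P=\gamma|_{[0,\theta]}$ has $W(P,r)>\beta$. The last interval, or the initial point if $\theta=0$, contributes only within a disc of radius $2r$. By Lemma 1(b),
$$\beta<W(P,r)\le\beta+300r^2.$$

The function $\tau\mapsto d(\gamma(\tau),P)$ is continuous. Let $\theta'\ge\theta$ be the largest parameter at which it is at most $2r$. Then some $\gamma(\theta'')$ with $\theta''\le\theta$ is joined to $\gamma(\theta')$ by a bridge of diameter less than $3r$. Let $\gamma_1$ be $\gamma|_{[0,\theta'']}$ followed by this bridge. The set $U(\gamma_1,r)$ lies in the union of $U(P,r)$ and a disc of radius $4r$, so
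$$W(\gamma_1,r)\le\beta+300r^2+1200r^2.$$

If $\theta'=1$, we are done. Otherwise every point of the remainder $\gamma|_{[\theta',1]}$ has $d$-distance at least $2r$ from $P$. The $r$-neighborhoods of $P$ and of the remainder are then disjoint. The remainder thus has weight at most $(q-1)\beta$, and the induction hypothesis applies to it. ∎

**Lemma 3 (Straighten).** Let $\gamma$ be a path in $F$ that is covered by $b$ discs of radius $R$, and let $r>0$. Its endpoints are joined by a polygonal path in $U(\gamma,r)$ of length at most
$$W(\gamma,r)+2rb\,(4R/r+2)^2.$$

*Proof.* Choose a square grid of mesh $r/2$ with a vertical line through one endpoint and a horizontal line through the other. At most $b(4R/r+2)^2$ closed grid squares meet $\gamma$.

For each such square $Q$, the set $F\cap Q$ is a finite union of possibly degenerate convex polygons. Call those of its components that meet $\gamma$ *cells*. A cell is path-connected and has diameter less than $r$, so it lies in $U(\gamma,r)$. Its boundary lies in $\partial Q\cup\partial F$. The union $G$ of all cell boundaries is therefore a finite plane graph in $U(\gamma,r)$, and its total length obeys the stated bound.

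By (T), the outer boundary of a cell is connected. It contains every point of the cell that lies on $\partial Q$. Two distinct cells can meet only on grid lines, hence only at points of both outer boundaries. The cells are finitely many closed sets that cover the connected set $\gamma$ and all meet it, so any two are linked by a chain of intersecting cells.

It follows that the union of the outer boundaries is connected. It contains both endpoints, since they lie on grid lines. The endpoints are thus in one component of $G$, and a simple path between them in $G$ proves the claim. ∎

**Lemma 4.** If $\gamma$ lies in a disc of radius $2n^2$ when $\mathrm{Go}(0,\gamma)$ is called, then the call ends within $T_0$ periods, with the guide point at the transported endpoint of $\gamma$.

*Proof.* Define
$$\bar W_0=675n^4,\qquad \bar W_{j+1}=\bar W_j/2+1500r_j^2,$$
$$R_0=2n^2,\qquad R_{j+1}=R_j+4r_j.$$
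Then $R_j\le10n^2$ and
$$2^j\bar W_j\le675n^4+3000n^4\sum_{i\ge0}2^{-i}\le7000n^4.$$
In particular, $\bar W_J\le7000n^3$.

Let $o$ be the center of the given disc. We prove the following claim by downward induction on $j$.

> If $\mathrm{Go}(j,\gamma)$ is called at the start of period $t$, with $\gamma$ within distance $R_j$ of $o$ and $W_t(\gamma,r_j)\le\bar W_j$, then it ends within $T_j$ periods.

For $j=0$ the hypotheses hold by Lemma 1(b), applied to a disc of radius $3n^2$. Split and Straighten preserve endpoints, so the claim implies the lemma.

*Case $j=J$.* By Lemma 3 and $n\ge4$, the path $\gamma'$ of step 1 has length at most
$$7000n^3+n(80n+2)^2\le14000n^3.$$
Moreover $U_t(\gamma',n/2)\subset U_t(\gamma,n)$, so $W_t(\gamma',n/2)\le7000n^3$.

By Lemma 2, step 2 produces at most $n$ bridges and at most $n+14000n$ other pieces. Every piece $\sigma$ satisfies
$$W_t(\sigma,n/2)\le7000n^2+375n^2.$$
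It has length at most $n^2$ or diameter less than $3n/2$, so it is covered by $n$ discs of radius $3n/2$.

Suppose the turn of $\sigma$ comes at a period $t'\le t+T_J$. By (7), its points have moved by at most $n/8$. It is then covered by $n$ discs of radius $2n$, and Lemma 1(c) gives $W_{t'}(\sigma,n/4)\le7375n^2$. By Lemma 3, its straightened version has length at most
$$7375n^2+\tfrac12\cdot34^2n^2\le8000n^2.$$

During Follow, a remaining length $\lambda$ with $\varepsilon/2<\lambda\le8000n^2$ becomes, after one period, at most
$$(1+4w)(\lambda-\varepsilon/2)\le\lambda-\varepsilon/4.$$
Here we used Lemma 1(a) and $4w\lambda\le\varepsilon/4$, which follows from (7). Hence the piece takes at most $32001n^2/\varepsilon$ periods.

Since $14002\cdot32001<K$, induction over the pieces shows that each one starts, and the last one ends, within $T_J=Kn^3/\varepsilon$ periods.

*Case $j<J$.* By Lemma 2, the paths returned by Split satisfy $W_t(\gamma_i,r_j)\le\bar W_{j+1}$ and lie within distance $R_j+3r_j$ of $o$. The induction hypothesis applies to $\gamma_1$, so its call ends at some $t'\le t+T_{j+1}$.

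If there is a second path, its points have meanwhile moved by at most $r_{j+1}/8$. It therefore lies within distance $R_{j+1}$ of $o$. By Lemma 1(c),
$$W_{t'}(\gamma_2,r_{j+1})\le W_t(\gamma_2,\tfrac54r_{j+1})\le W_t(\gamma_2,r_j)\le\bar W_{j+1}.$$
The induction hypothesis applies again, and the total time is at most $2T_{j+1}=T_j$. ∎

**Lemma 5.** Every stage can select a path as required. The guide point reaches $p(L)$ after $t^*\le Kn^2(L+n^2)/\varepsilon$ periods.

*Proof.* The hulls are disjoint and connected, so any two filled hulls are disjoint or nested. Each filled hull has diameter at most $D+5\le n^2$. By local finiteness, each lies in a maximal one. By (T), any two points of $\partial\hat H_i$ are joined by a path in $\partial H_i\subset F_t$. By Lemma 1(a), transport takes an anchor of a point to an anchor of the transported point.

We argue by induction over the stages. Put $P=p(s_{m-1})$. We first show that, at the start of stage $m$, the guide point is an anchor of a point $y$ that is joined to $P$ by a curve avoiding the mapped hulls and staying within distance $n^2$ of $P$. For $m=1$, take $y=P$, which is exposed and hence its own anchor.

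For $m>1$, let the previous stage last from period $t'$ to period $t\le t'+T_0$. Let $y$ be the transport of $P$ from $t'$ to $t$. By Lemma 4, the guide point is an anchor of $y$.

For $t'\le\tau<t$, the segment from $h_\tau(P)$ to $P$ has length at most $w$. It avoids the mapped hulls, which are more than $1$ away from $P$. Its image under $h_{t-1}\circ\dots\circ h_{\tau+1}$ also avoids them, because this homeomorphism fixes them. These images concatenate to a curve from $y$ to $P$ within distance $wT_0\le n^2$ of $P$.

Extend this curve along $p$ to $p(s_m)$. It still avoids the mapped hulls and stays within distance $n^2$ of $P$. We now insert boundary detours, as in the Bug algorithms [9]. On first meeting a maximal filled hull $\hat H_i$, move along $\partial H_i$ to the last point of the curve in $\hat H_i$, and continue from there. If the curve starts or ends in $\hat H_i$, use the corresponding anchor in place of that endpoint.

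After finitely many detours we obtain a path in $F_t$ between the two anchors, within distance $2n^2$ of $P$. By Lemma 4, the stage lasts at most $T_0$ periods, which completes the induction.

The target is always exposed. It is therefore its own anchor and is fixed by (4), so the last stage ends at $p(L)$. There are at most $L/n^2+1$ stages, which gives the bound on $t^*$. ∎

**Proof of Theorem 1.** The guide points satisfy $z_t\in F_t$ and
$$\|z_{t+1}-z_t\|\le\varepsilon/2+w\le\varepsilon.$$

*Feasibility.* At time $tM$, a footprint in the disc of radius $1/2$ about $z_t$ has distance at least
$$1/2\ge2M\nu+1/4$$
from all obstacles. It thus satisfies the last constraint of (3) for every $l\le2M$. In particular, resting at $x_0$ is feasible at $k=0$.

Take a feasible solution at time $k$ and delete its first step. Obstacle points move by at most $\nu$, so
$$\operatorname{dist}(\mathbb B(x_{l+1|k}),\mathbb O_i(k+1))\ge l\nu+1/4.$$
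There are three cases.

- If no new guide point is issued and $N_k>1$, this tail is feasible at time $k+1$.
- If $z_{t+1}$ is issued, the tail has $M$ steps and ends at $x_{z_t}$. Append the maneuver of Assumption 2 from $x_{z_t}$ to $x_{z_{t+1}}$. Its footprints lie within distance $1/2$ of $z_{t+1}$, so the result is feasible with $N_{k+1}=2M$.
- If $N_k=1$, then $t=t^*$ and $x_{k+1}=x_T$. Resting there is feasible because the target is exposed.

*Constraint satisfaction.* Conditions (1) and (2) follow from the constraints of (3) with $l=0$.

*Convergence.* The terminal constraint gives $x_k=x_T$ for all $k\ge(t^*+2)M$. Lemma 5, together with $n^2\le24D$ and $M=\varepsilon/v$, yields
$$(t^*+2)M\le(576K+2)\,D(L+D)/v.$$
This proves (6).

*Locality.* By the proofs of Lemmas 4 and 5, all paths, neighborhoods and filled hulls used in stage $m$ lie within distance $12n^2$ of $p(s_{m-1})$. The same holds for the guide point. Since $n^2\le24D$, only obstacles within distance $CD$ of the guide point are used. ∎

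**Proof of Theorem 2.** Place the start at $(-L,0)$ and the target at the origin. Fix a drift $\sigma\in[0,\bar v]$. For each integer $j$, let
$$a_j(k)=-L+4.5+10j-\sigma k.$$
Row $j$ is the vertical strip $[a_j(k),a_j(k)+1]\times\mathbb R$ with open windows of height $10$ removed. The windows are centered at the heights congruent to $b_j(k)$ modulo $D$, where
$$b_j(k)=\begin{cases}0,&j\text{ even},\\ \min\{D/2,\ \max\{0,-a_j(k)-10\}\},&j\text{ odd}.\end{cases}$$

The obstacles are the resulting rectangles. They have diameter at most $D$, are at least $9$ apart, and translate at speed at most $\sqrt2\sigma$. Initially they are at least $4.5$ away from the start. Every row with $a_j\ge-10$ has a window centered at height $0$, so all rectangles stay at least $5$ away from the target. Since rectangles are convex, the start and target are exposed as required. Hence Assumption 1 holds whenever $\nu\ge\sqrt2\sigma$.

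Consider a trajectory from the start that satisfies (1) and (2). For $j\ge0$, let $k_j$ be the first time, possibly infinite, at which its horizontal coordinate is at least $a_j(k)$. Relative to the rows, this coordinate changes by at most $\bar v+\sigma<1$ per step. At a finite time $k_j$, the robot's position is therefore in strip $j$, and hence in one of its windows.

Suppose that $a_j(k_j)\le-D$ and that $k_{j+1}$ is finite. Then $a_j(k_j)$ and $a_{j+1}(k_{j+1})$ are both at most $-D+10\le-D/2-10$. The windows of the two rows are thus offset by $D/2$, and the robot must move vertically by at least $D/2-10\ge D/4$. Consequently,
$$k_{j+1}-k_j\ge D/(4\bar v). \tag{8}$$

For the first claim, choose $\sigma=40\bar v/D$, so that $\sqrt2\sigma\le\nu$. Then (8) gives $a_{j+1}(k_{j+1})\le a_j(k_j)$. Since $a_0(k)\le-D$ for all $k$, induction gives $a_j(k_j)\le-D$ whenever $k_j$ is finite. The horizontal coordinate of the robot therefore stays below $-D+10<0$, and the target is never reached.

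For the second claim, choose $\sigma=0$. At least $(L-D-4.5)/10\ge L/30$ indices $j\ge0$ satisfy $a_j\le-D$. A trajectory that reaches the target obeys (8) for each of them, so it takes at least $DL/(120\bar v)$ steps. ∎
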